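\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\err}{\mathrm{err}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bg}{\mathbf{g}}

\begin{document}

\title{Worst-Case Limits on the Speed of Microgrid Generation Control with Noisy Local Angle Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Microgrids can reach a Nash equilibrium without a communication network, each reading only the voltage angle at its own bus. Chen and Zhu gave such a scheme under DC power flow and proved geometric convergence for weakly coupled grids. We bound how much faster any such scheme can be when the readings have Gaussian noise. Our lower bounds allow nonlinear rules, unlimited memory, shared randomness, full knowledge of the network and signaling through the grid. First, let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. On sufficiently long ladder networks of condition number at most $\kappa$, the worst-case error after $T$ rounds is at least $0.12\,q^{T+1}$, unless the noise is exponentially small in the network size. Chebyshev iteration matches this up to a constant factor and a noise term when the generation ranges are equal and do not bind. Second, under the weak-coupling condition with any fixed constant below one, accuracy $\epsilon$ takes $\Theta(\log(1/\epsilon)/\log b)$ rounds in the worst case at noise level $2^{-b}$. This holds for large $b$, at most $2^{\sqrt b}$ microgrids and $2^{-\sqrt b}\le\epsilon\le b^{-3}$. The matching algorithm uses synchronous rounds and a shared random seed, and it handles binding generation limits.
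\end{abstract}

\section{Introduction}
Microgrids that sell renewable energy into a common grid affect one another through the power flow. Coordinating them over a communication network is costly, so control rules that use only local measurements are attractive.

Chen and Zhu \cite{CZ} modeled this interaction as a non-cooperative game. In their PMU-enabled distributed algorithm (PDA), each microgrid obtains its best response from the angle reported by its own phasor measurement unit (PMU). They proved convergence under a weak-coupling condition. For simultaneous updates the condition is $c_1<1$, where $c_1$ depends on the network and bounds the factor by which the error shrinks in one round.

PDA is only one way to use a PMU. A microgrid could store its readings, tune its rule to the known topology, or vary its injection to send messages. Every injection is felt at once across the grid, and a precise reading carries many bits. It is therefore unclear whether the limits known for gradient methods apply.

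In this paper, we prove a lower bound that covers all of these possibilities. The hard network is a ladder, in which every microgrid is tied to the main grid and to its neighbors in a row. A single exchange of data between neighbors would give the exact equilibrium. Through the grid, however, all information traveling in one direction along the ladder must share one scalar per round.

The contributions of this paper are the following. All of them concern DC power flow with Gaussian measurement noise.
\begin{enumerate}
\item We prove an explicit lower bound on the error of every PMU-only algorithm on a ladder. On long ladders, with noise that is not exponentially small, no algorithm beats the Chebyshev rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
\item Under $c_1\le c$, for fixed $c<1$, we show that a round at noise level $2^{-b}$ gains only $O(\log b)$ bits of accuracy in the worst case.
\item We construct a synchronous algorithm with shared randomness that gains $\Omega(\log b)$ bits per round under the same condition, even when generation limits bind. The two bounds match for large $b$, at most $2^{\sqrt b}$ microgrids, and accuracies between $2^{-\sqrt b}$ and $b^{-3}$.
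\end{enumerate}

\subsection{Related Work}
Iterations similar to PDA arise in local voltage control \cite{FCL,ZL}, where accelerated versions are known \cite{Kek}. Bolognani \emph{et al.} \cite{Bol} showed that a class of local controllers can fail to reach a feasible voltage profile. In our setting the target is reachable, and the question is the time needed. Signaling through a power grid has been studied under the name power talk \cite{PT}.

The Chebyshev rate is a classical barrier for linear systems whose matrix is unknown and is accessed through products \cite{Nem}; see \cite{DEM} for recent bounds on randomized algorithms. Other lower bounds restrict the iterates to a linear span \cite{Nes,Sca}, or use update coefficients that are oblivious to the instance \cite{AS}. Here the matrix is public and the rules are arbitrary. The Laplacian of our ladder resembles Nesterov's tridiagonal example \cite{Nes}, but the grid multiplies by its dense inverse, so one cannot argue that information moves one hop per round. We know of no earlier lower bound on the convergence rate in this model.

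Information-theoretic bounds on distributed computation over point-to-point channels appear in \cite{ASD}. Our proof simulates the receivers one after another, an idea used in index coding \cite{BBJK} and in interference networks \cite{LLSW}. The polynomials in Proposition~\ref{poly} are classical \cite{Saad,Win}. Our signaling algorithm combines Nystr\"om-type residual correction \cite{Atk}, sampling as in variance-reduced value iteration \cite{SWWY}, and the decoding of several integers from one real number as in \cite{Mot}.

\subsection{Organization of the Paper}
Section~\ref{problem} defines the game and the admissible algorithms. Section~\ref{lower} gives the lower bounds, and Section~\ref{schemes} gives the schemes that match them. Section~\ref{cases} evaluates the bounds on examples, and Section~\ref{concl} lists open questions. The longer proofs are in the appendices.

\subsection{Notations and Conventions}
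We write $[x]_R:=\min(R,\max(-R,x))$, applied entrywise to vectors. A prime denotes transposition, and the superscript $(t)$ denotes round $t$. The logarithm $\log$ is binary. Mutual information $I$ and differential entropy $h$ are in nats.

\section{Problem Formulation}\label{problem}
We first recall the game of \cite{CZ} in normalized form, and then define the algorithms.

\subsection{The Generation Game}
Consider a connected grid with a slack bus and $n\ge2$ microgrids. Let $[s_{ij}]$ be the inverse of its reduced susceptance Laplacian. This matrix is symmetric, positive definite and entrywise nonnegative \cite{CZ}. Under DC power flow, the angles are $\theta_i=\sum_j s_{ij}P_j$, where $P_j$ is the net injection at bus $j$. Microgrid $i$ has load $P_i^l$ and chooses its generation $P_i^g\in[0,P^g_{i,\max}]$ to minimize
\[
\psi_iP_i^g+\zeta(P_i^l-P_i^g)+\tfrac12\eta_i^2\theta_i^2 .
\]
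Here $\psi_i$ is its unit cost, $\zeta$ is the price and $\eta_i$ is a weight. Its best response brings $\theta_i$ as close as possible to $\gamma_i:=(\zeta-\psi_i)/(\eta_i^2s_{ii})$. The injections at the other buses are fixed.

From now on, we measure $P_i$ from the midpoint of its range. We choose the unit of power so that this range is $[-R_i,R_i]$ with $0\le R_i\le1$. Let $\theta_i^0$ be the angle at bus $i$ when all microgrids are at their midpoints. We treat it as known at that bus, since one preliminary reading gives it up to the noise. Define
\[
g_i:=\frac{\gamma_i-\theta_i^0}{s_{ii}},\quad
\bH:=\Big[\frac{s_{ij}}{s_{ii}}\Big]_{i,j=1}^n,\quad
\bE:=\bH-\mathbf I .
\]
The unique Nash equilibrium \cite{CZ} is the solution of
\begin{equation}\label{NE}
P_i^*=[\,g_i-(\bE\bP^*)_i\,]_{R_i},\quad i=1,\dots,n.
\end{equation}
We call a game \emph{unsaturated} if every $R_i=1$ and $\|\bH^{-1}\bg\|_\infty\le1$. In that case, $\bP^*=\bH^{-1}\bg$.

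We use the norm $\|\mathbf x\|^2:=\sum_i s_{ii}x_i^2/\sum_i s_{ii}$, with sums over the microgrids. It satisfies
\[
\|\mathbf x\|\le\|\mathbf x\|_\infty\le\Gamma\|\mathbf x\|,\qquad
\Gamma^2:=\frac{\sum_i s_{ii}}{\min_i s_{ii}} .
\]
The matrix $\bH$ is self-adjoint and positive definite in the corresponding inner product. The ratio of its extreme eigenvalues is the \emph{condition number} of the network.

\subsection{PMU-Only Algorithms}
In round $t$, the microgrids apply injections $\bP^{(t)}$. Microgrid $i$ then reads $(\theta_i-\theta_i^0)/s_{ii}$ with noise, that is,
\begin{equation}\label{read}
y_i^{(t)}=(\bH\bP^{(t)})_i+\sigma\xi_i^{(t)},
\end{equation}
where $\sigma>0$ and the $\xi_i^{(t)}$ are independent standard Gaussian variables.

\textit{\textbf{Definition 1} (PMU-Only Algorithm)}: A $T$-round algorithm specifies each $P_i^{(t)}\in[-R_i,R_i]$, for $1\le t\le T+1$, as a measurable function of $g_i$, $R_i$, the readings $y_i^{(1)},\dots,y_i^{(t-1)}$, and a shared random seed. The seed is independent of the data and the noise. The functions may depend on $i$, $t$, $T$, $\sigma$ and the whole network. The error on a given game is
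\[
\err:=\big(\mathbb E\|\bP^{(T+1)}-\bP^*\|^2\big)^{1/2}.
\]

PDA is one such algorithm. In each round, with a prescribed probability, microgrid $i$ applies
\begin{equation}\label{PDA}
P_i^{(t+1)}=[\,P_i^{(t)}+g_i-y_i^{(t)}\,]_{R_i}.
\end{equation}
With simultaneous updates and exact readings, each round multiplies the maximum error by at most the constant of \cite{CZ},
\[
c_1:=(n-1)\max_{i\ne j}H_{ij}.
\]

\section{Analysis of the Ladder Network}\label{lower}
For $0<q<1$, the \emph{ladder} $\mathcal L(n,q)$ consists of the slack bus and $n$ microgrid buses. Buses $i$ and $i+1$ are joined by a line of susceptance $q/(1-q^2)$. Buses $1$ and $n$ are tied to the slack bus with susceptance $1/(1+q)$, and the others with susceptance $(1-q)/(1+q)$.

The reduced Laplacian is $(1-q^2)^{-1}$ times the tridiagonal matrix with diagonal $(1,1+q^2,\dots,1+q^2,1)$ and off-diagonal entries $-q$. Direct multiplication shows that its inverse is
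\begin{equation}\label{KMS}
s_{ij}=H_{ij}=q^{|i-j|}.
\end{equation}
Both $\bH$ and $\bH^{-1}$ have absolute row sums at most $(1+q)/(1-q)$. Hence the condition number is at most $(1+q)^2/(1-q)^2$. Moreover, $c_1=(n-1)q$ and $\Gamma=\sqrt n$.

\begin{theorem}\label{main}
On $\mathcal L(n,q)$, let every $R_i=1$, and let the $g_i$ be independent and uniform on $[-\frac{1-q}{1+q},\frac{1-q}{1+q}]$. These games are unsaturated, and every $T$-round PMU-only algorithm satisfies
\begin{equation}\label{LB}
\big(\mathbb E_{\bg}\,\err^2\big)^{1/2}\ge
\sqrt{\frac{2(n-1)}{\pi e\,n}}\;\frac{q}{(1+q)^2}\;\rho^{T},
\end{equation}
where
\begin{equation}\label{rho}
\rho:=q\Big(1+\frac1{\sigma^2(1-q)^3}\Big)^{-\frac1{2(n-1)}} .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\textit{\textbf{Remark 1}}: Only the unit costs $\psi_i$ vary among these games. Since $\bH^{-1}$ is tridiagonal, $P_i^*$ depends only on $g_{i-1}$, $g_i$ and $g_{i+1}$. Nevertheless, the proof shows that \eqref{LB} holds even if microgrid $i$ is given the data and past readings of all microgrids $j<i$.

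The noise enters \eqref{rho} only through an $(n-1)$th root. On a long ladder, better PMUs therefore have almost no effect on the bound.

\begin{corollary}\label{cheb}
Fix $\kappa>1$ and $T\ge0$, and let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Suppose that $\sigma\ge e^{-o(n)}$. The ladder $\mathcal L(n,q)$ has condition number at most $\kappa$, and for all large $n$, every $T$-round PMU-only algorithm has $\err\ge0.12\,q^{T+1}$ on some unsaturated game on it.
\end{corollary}
\begin{proof}
As $n\to\infty$, we have $\rho\to q$. In addition, $\sqrt{2/(\pi e)}/(1+q)^2>0.1209$.
\end{proof}

Next, we choose a ladder that meets the condition of \cite{CZ}.

\begin{corollary}\label{weak}
Let $0<c<1$ and $\sigma=2^{-b}$ for an integer $b\ge3$. There is a network with $b$ microgrids and $c_1=c$ on which every $T$-round PMU-only algorithm has $\err\ge(c/(7b))^{T+1}$ for some unsaturated game. Hence accuracy $\epsilon$ requires
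\begin{equation}\label{Tlow}
T\ge\frac{\log(1/\epsilon)}{\log(7b/c)}-1 .
\end{equation}
\end{corollary}
\begin{proof}
Take $n=b$ and $q=c/(b-1)\le1/2$. Then $q/\rho\le(3\cdot2^b)^{1/(b-1)}\le2\sqrt6<5$, so $\rho\ge c/(5b)$. The factor in front of $\rho^T$ in \eqref{LB} is at least $\frac13\cdot\frac49q\ge c/(7b)$.
\end{proof}

\section{Update Schemes That Match the Bounds}\label{schemes}
We first implement two classical polynomial methods for unsaturated games. We then design an algorithm that also handles binding limits.

\subsection{Polynomial Update Schemes}
Each round multiplies a vector by $\bH$. In $T$ rounds, the microgrids can thus apply a polynomial of degree $T$ to $\bg$.

\begin{proposition}\label{poly}
In each case below, some $T$-round PMU-only algorithm attains the stated error on all unsaturated games on the network.

(i) If the condition number is at most $\kappa$, where $\kappa>1$, and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, then
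\[
\err\le2q^{T+1}+C_{\kappa,T}\,\Gamma\sigma,
\]
where $C_{\kappa,T}$ depends only on $\kappa$ and $T$.

(ii) If $c_1\le c<1$, then
\[
\err\le\Big(\frac4{1-c}\Big)^{T+1}\Big((T+1)^{-(T+1)/2}+\sigma\Big).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\subsection{Signaling Update Algorithm}
When limits bind, the equilibrium is no longer linear in $\bg$. Let $\Psi_j(u):=[g_j-u]_{R_j}$, and let $\Psi$ act entrywise. By \eqref{NE}, the vector $\mathbf u^*:=\bE\bP^*$ satisfies
\[
\mathbf u^*=\bE\Psi(\mathbf u^*),\qquad\bP^*=\Psi(\mathbf u^*).
\]

The signaling update algorithm (SUA) improves an estimate $\mathbf u$ of $\mathbf u^*$ by a factor $\beta$ in each phase of two rounds. The first round measures the residual. In the second, a random sample of microgrids broadcast coarse descriptions of their best responses near the current point. Every microgrid then solves the sampled game on its own.

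Given $c\in(0,1)$ with $c_1\le c$, and $\beta,\epsilon\in(0,1/2]$, set
\begin{gather*}
\nu:=\frac{(1-c)\beta}{15},\qquad\epsilon_0:=\frac{(1-c)\epsilon}4,\\
m:=\Big\lceil\frac2{\nu^2}\ln\frac{192\,n}{\epsilon^3}\Big\rceil,\qquad
L:=\Big\lceil\frac{\log(4/\epsilon)}{\log(1/\beta)}\Big\rceil .
\end{gather*}

\emph{Codebook.} Let $\mathcal F$ be the set of $1$-Lipschitz maps from $[-1,1]$ to itself, and let $N:=\lceil2/\nu\rceil$. To encode $f\in\mathcal F$, round its values at the multiples of $1/N$ down to multiples of $1/N$, and interpolate linearly. The result lies in $\mathcal F$ and is uniformly within $\nu$ of $f$. There are $M\le(2N+1)3^{2N}$ possible results. We list them as $F_0,\dots,F_{M-1}$, with $F_0=0$.

\emph{Sample.} If $n\le m$, let every $\omega_j=1$. Otherwise, draw $m$ microgrids independently and uniformly, and let $\omega_j$ be $n/m$ times the number of draws of $j$. Put $J:=\{j:\omega_j>0\}$ and $\tilde E_{ij}:=E_{ij}\omega_j$. Then $|J|\le m$, $\sum_j\omega_j=n$, and
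\begin{equation}\label{rows}
\|\tilde\bE\|_\infty\le\bar c:=(1+c)/2 .
\end{equation}
Indeed, the row sums are at most $c$ in the first case. In the second, they are at most $cn/(n-1)$, and $n-1\ge m\ge2/(1-c)$.

SUA is stated as Algorithm~\ref{SUA}. By \eqref{rows}, the equation in line~\ref{solve} has a unique solution.

\begin{algorithm}[!t]
\caption{Signaling update algorithm at microgrid $i$}\label{SUA}
\begin{algorithmic}[1]
\State If $R_i<\epsilon_0$, replace $R_i$ by $0$. Set $u_i\gets0$.
\For{$\delta=1,\beta,\dots,\beta^{L-1}$}
\State \emph{First round:} inject $\Psi_i(u_i)$ and read $y_i$.
\State $\tilde r_i\gets(y_i-\Psi_i(u_i)-u_i)/\delta$.
\State Let $F_{k_i}$ be the encoding of
\Statex \qquad $f_i(w):=\big(\Psi_i(u_i+\delta[\tilde r_i+w]_1)-\Psi_i(u_i)\big)/\delta$.
\State From the seed, draw a fresh sample and fresh independent amplitudes $\alpha_j$, uniform on $[0,1]$.
\State \emph{Second round:} inject $\epsilon_0\alpha_ik_i/M$ if $i\in J$, and $0$ otherwise. Read $\hat y_i$.
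\State Choose $\hat k\in\{0,\dots,M-1\}^J$ to minimize
\Statex \qquad $\big|\hat y_i-\frac{\epsilon_0}M\sum_{j\in J}H_{ij}\alpha_j\hat k_j\big|$.
\State Find $\mathbf w\in[-1,1]^n$ with $w_l=\sum_{j\in J}\tilde E_{lj}F_{\hat k_j}(w_j)$ for all $l$.\label{solve}
\State $u_i\gets u_i+\delta(\tilde r_i+w_i)$.
\EndFor
\State \textbf{return} $\Psi_i(u_i)$
\end{algorithmic}
\end{algorithm}

A microgrid may fail to decode a sender to which it is very weakly coupled. The next lemma implies that such a sender also has little indirect influence on it.

\begin{lemma}\label{path}
$H_{ij}H_{jk}\le H_{ik}$ for all microgrids $i,j,k$.
\end{lemma}
\begin{proof}
We need $s_{ik}-s_{ij}s_{jk}/s_{jj}\ge0$. This quantity vanishes if $j\in\{i,k\}$. Otherwise, by the Schur complement formula, it is an entry of the inverse of the reduced Laplacian with row and column $j$ deleted. That matrix is a nonsingular $M$-matrix, so its inverse is nonnegative.
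\end{proof}

\begin{theorem}\label{upper}
For each $c\in(0,1)$ there is a constant $C_c$ with the following property. Let $\beta,\epsilon\in(0,1/2]$ and $\sigma=2^{-b}$, where
\[
b\ge C_c\,\beta^{-3}\log(n/\epsilon).
\]
On every game with $c_1\le c$, SUA attains $\err\le\epsilon$ in $2\lceil\log(4/\epsilon)/\log(1/\beta)\rceil$ rounds.
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

\textit{\textbf{Remark 2}}: With $\beta=\epsilon/4$ and small enough noise, SUA stops after two rounds. The noise assumption therefore cannot be dropped from the lower bounds. SUA serves to prove tightness: it decodes by exhaustive search and is not proposed for deployment.

\subsection{Convergence Rate Analysis}
Corollary~\ref{cheb} and Proposition~\ref{poly}(i) determine the optimal error for unsaturated games on long ladders. For fixed $q$ and $T$, and $e^{-o(n)}\le\sigma=o(n^{-1/2})$, it lies between $0.12\,q^{T+1}$ and $(2+o(1))q^{T+1}$ as $n\to\infty$.

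We now turn to the condition of \cite{CZ}. For a class of games, let $T^*$ be the least $T$ such that every network has a $T$-round PMU-only algorithm with $\err\le\epsilon$ on all of its games in the class.

\begin{theorem}\label{tight}
Fix $c\in(0,1)$. Let $\sigma=2^{-b}$ for an integer $b$, and put $X:=\log(1/\epsilon)/\log b$.

(i) Let $b$ be sufficiently large in terms of $c$, and let $2^{-\sqrt b}\le\epsilon\le b^{-3}$. For the class of all games with $c_1\le c$ and $n\le2^{\sqrt b}$,
\[
X/3\le T^*\le15X .
\]

(ii) Let $b=\lceil2\log(1/\epsilon)\rceil$. For the class of unsaturated games with $c_1\le c$ and any $n$, as $\epsilon\to0$,
\[
(1-o(1))X\le T^*\le(2+o(1))X .
\]
In this case, $X\sim\log(1/\epsilon)/\log\log(1/\epsilon)$.
\end{theorem}
\begin{proof}
(i) Here $X\ge3$. For large $b$, we have $b\le2^{\sqrt b}$ and $\log(7b/c)\le\frac32\log b$. Thus \eqref{Tlow} gives $T^*\ge\frac23X-1\ge X/3$. For the upper bound, take $\beta=b^{-1/7}$. Since $\beta^{-3}\log(n/\epsilon)\le2b^{13/14}$, Theorem~\ref{upper} applies for large $b$. It gives $T^*\le14X+28/\log b+2\le15X$.

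(ii) The lower bound is \eqref{Tlow}. For the upper bound, fix $\alpha>0$ and take $T+1=\lceil(2+\alpha)X\rceil$ in Proposition~\ref{poly}(ii). Since $\log X\sim\log b$, the error is at most $\epsilon^{1+\alpha/2-o(1)}+\epsilon^{2-o(1)}$. This is below $\epsilon$ for small $\epsilon$.
\end{proof}

\section{Case Studies}\label{cases}
Theorem~\ref{main} is informative at moderate sizes. Table~\ref{tab} evaluates \eqref{rho} at $\sigma=2^{-16}$. It also lists $2q/(1-q)$, which bounds $\|\bE\|_\infty$ on the ladder. This number therefore bounds the contraction factor of \eqref{PDA} with simultaneous updates and exact readings. All entries come from the formulas and not from simulation.

\begin{table}[h]
\centering
\caption{Error Reduction Factors per Round on the Ladder}\label{tab}
\begin{tabular}{|c|c|c|c|c|}\hline
$n$&$c_1$&Lower bound $\rho$&Chebyshev $q$&$2q/(1-q)$\\\hline
21&0.8&0.022&0.04&0.084\\\hline
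101&25&0.222&0.25&0.667\\\hline
1001&800&0.789&0.80&8\\\hline
\end{tabular}
\end{table}

The first ladder satisfies the condition of \cite{CZ}. On it, the factor of update \eqref{PDA} is less than four times the lower bound. On the other two, the Chebyshev factor exceeds the lower bound by less than $13\%$ and $2\%$, respectively.

\section{Conclusion}\label{concl}
We have bounded the speed of all algorithms that rely on noisy local angle readings under DC power flow. On long ladders, nonlinear rules and signaling do not improve on the Chebyshev rate. Under the condition of Chen and Zhu, and in the ranges of Theorem~\ref{tight}, their $O(\log(1/\epsilon))$ rounds can be reduced by a factor of order $\log b$ and no more. These are worst-case statements, and particular networks may allow faster schemes. It remains open to close the factor of two in Theorem~\ref{tight}(ii), and to decide whether the Chebyshev rate is attainable when generation limits bind.

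\appendices
\section{Proof of Theorem \ref{main}}\label{appA}
\begin{proof}
Let $G:=(1-q)/(1+q)$ and $\ell:=q/(1-q^2)$. Since $\|\bH^{-1}\|_\infty\le1/G$, the games are unsaturated. In this proof, expectations include $\bg$.

\emph{Step 1: Reduction to one scalar per round.} Put $a_i:=q^{1-i}$ and $v_j:=q^{j-1}$. By \eqref{KMS}, $H_{ij}=a_iv_j$ whenever $j\ge i$. Hence $\mathbf K:=\bH-\mathbf a\mathbf v'$ is strictly lower triangular. Split the noise along $\mathbf a$:
\[
z^{(t)}:=\frac{\sigma\,\mathbf a'\boldsymbol\xi^{(t)}}{\mathbf a'\mathbf a},\qquad
\boldsymbol\xi_\perp^{(t)}:=\sigma\boldsymbol\xi^{(t)}-\mathbf az^{(t)} .
\]
These two Gaussian variables are uncorrelated and thus independent. The variance of $z^{(t)}$ is $\sigma_z^2:=\sigma^2/\mathbf a'\mathbf a$. Let $U$ consist of the seed and all the $\boldsymbol\xi_\perp^{(t)}$. Then $\bg,U,z^{(1)},\dots,z^{(T)}$ are independent.

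Define $W^{(t)}:=\mathbf v'\bP^{(t)}+z^{(t)}$ and $\mathbf W:=(W^{(1)},\dots,W^{(T)})$. The reading \eqref{read} becomes
\[
y_i^{(t)}=a_iW^{(t)}+\sum_{j<i}K_{ij}P_j^{(t)}+\xi_{\perp,i}^{(t)} .
\]
Induction on $t$ now gives, for every $i$ and $t\le T+1$,
\begin{equation}\label{causal}
P_i^{(t)}\ \text{is a function of}\ \big(g_1,\dots,g_i,\,(W^{(s)})_{s<t},\,U\big).
\end{equation}
The induction is unchanged if $P_i^{(t)}$ may also depend on the data and past readings of microgrids $j<i$.

\emph{Step 2: The information in $\mathbf W$.} By \eqref{causal}, $\bP^{(t)}$ is determined by $\bg$, $U$ and the earlier $W^{(s)}$. The variable $z^{(t)}$ is independent of these. Therefore
\[
h(\mathbf W\mid\bg,U)=\tfrac T2\ln(2\pi e\sigma_z^2).
\]
The generation limits give $|\mathbf v'\bP^{(t)}|\le1/(1-q)$. Hence $\mathbb E(W^{(t)})^2\le(1-q)^{-2}+\sigma_z^2$. A variable with second moment $V$ has entropy at most $\frac12\ln(2\pi eV)$, and conditioning does not increase entropy \cite{CT}. Using $\mathbf a'\mathbf a\le q^{-2(n-1)}/(1-q)$, we obtain
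\begin{align}
I(\bg;\mathbf W\mid U)&\le\frac T2\ln\Big(1+\frac{\mathbf a'\mathbf a}{\sigma^2(1-q)^2}\Big)\notag\\
&\le T(n-1)\ln(1/\rho).\label{Iup}
\end{align}

\emph{Step 3: The information that accuracy requires.} Let $\Delta_i:=P_i^{(T+1)}-P_i^*$. For $i<n$, the quantity $P_i^*+\ell g_{i+1}$ depends only on $g_1,\dots,g_i$, because $\bH^{-1}$ is tridiagonal. By \eqref{causal}, $g_{i+1}-\Delta_i/\ell$ is then a function of $(g_1,\dots,g_i,\mathbf W,U)$. Consequently,
\[
h(g_{i+1}\mid g_1,\dots,g_i,\mathbf W,U)\le\tfrac12\ln\big(2\pi e\,\mathbb E\Delta_i^2/\ell^2\big).
\]
On the other hand, $h(g_{i+1}\mid g_1,\dots,g_i,U)=\ln(2G)$. Let $\bar\epsilon^{\,2}:=\frac1n\sum_{i=1}^n\mathbb E\Delta_i^2=\mathbb E_{\bg}\,\err^2$. The chain rule and Jensen's inequality give
\begin{align}
I(\bg;\mathbf W\mid U)&\ge\sum_{i=1}^{n-1}\frac12\ln\frac{2G^2\ell^2}{\pi e\,\mathbb E\Delta_i^2}\notag\\
&\ge\frac{n-1}2\ln\frac{2(n-1)G^2\ell^2}{\pi e\,n\,\bar\epsilon^{\,2}} .\label{Ilow}
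\end{align}
Since $G\ell=q/(1+q)^2$, inequalities \eqref{Iup} and \eqref{Ilow} yield \eqref{LB}.
\end{proof}

\section{Proof of Proposition \ref{poly}}\label{appB}
\begin{proof}
We first show how to apply a polynomial within the generation limits. Let $\mathbf A=a_1\bH+a_0\mathbf I$, with $|a_1|\le1$ and $\|\mathbf A\|\le1$. Suppose that microgrid $i$ knows $x_i$, and that $\|\mathbf A^t\mathbf x\|_\infty\le B$ for all $t\ge0$. Starting from $\mathbf x_0=\mathbf x$, use
\[
\bP^{(t)}=[\mathbf x_{t-1}/B]_1,\qquad
\mathbf x_t=B\big(a_1\mathbf y^{(t)}+a_0\bP^{(t)}\big).
\]
Then $\mathbf x_t=\mathbf A[\mathbf x_{t-1}]_B+Ba_1\sigma\boldsymbol\xi^{(t)}$. Clipping is nonexpansive and fixes $\mathbf A^{t-1}\mathbf x$. By induction, $(\mathbb E\|\mathbf x_t-\mathbf A^t\mathbf x\|^2)^{1/2}\le tB\sigma$. For a polynomial $p(z)=\sum_{t=0}^Tp_tz^t$, the output $[\sum_tp_t\mathbf x_t]_1$ therefore has
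\begin{equation}\label{polyerr}
\err\le\|p(\mathbf A)\mathbf x-\bP^*\|+B\sigma\sum_{t=0}^Tt|p_t| .
\end{equation}

(i) Let $\lambda$ be the largest eigenvalue of $\bH$. It is at least one, since $\bH$ has unit diagonal. Take $\mathbf A=\bH/\lambda$, $\mathbf x=\bg/\lambda=\mathbf A\bP^*$ and $B=\Gamma$. Let $r$ be the Chebyshev polynomial of degree $T+1$ for $[1/\kappa,1]$, scaled so that $r(0)=1$. It satisfies $|r|\le2q^{T+1}$ on that interval \cite{Saad}. With $p(z)=(1-r(z))/z$, the first term of \eqref{polyerr} is $\|r(\mathbf A)\bP^*\|\le2q^{T+1}$. The coefficients $p_t$ depend only on $\kappa$ and $T$.

(ii) Since $\|\bE\|\le\|\bE\|_\infty\le c$, we may take $\mathbf A=\bE$, $\mathbf x=\bg$ and $B=2$. List the eigenvalues of $\bE$ so that $|\mu_1|\ge|\mu_2|\ge\cdots$, with $\mu_k=0$ for $k>n$. Then
\[
\sum_k\mu_k^2=\operatorname{tr}\bE^2\le c^2n/(n-1)\le2 .
\]
Define
\[
r(z):=\prod_{k=1}^{T+1}\frac{\mu_k-z}{1+\mu_k},\qquad p(z):=\frac{1-r(z)}{1+z}.
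\]
Because $r(-1)=1$, $p$ is a polynomial, and $p(\bE)\bg-\bP^*=-r(\bE)\bP^*$. We have $r(\mu_j)=0$ for $j\le T+1$. For $j>T+1$, the arithmetic-geometric mean inequality gives
\[
|r(\mu_j)|\le\prod_{k=1}^{T+1}\frac{2|\mu_k|}{1-c}
\le\Big(\frac{2\sqrt2}{(1-c)\sqrt{T+1}}\Big)^{T+1}.
\]
Each $p_t$ is a signed sum of distinct coefficients of $r$, so $|p_t|\le(2/(1-c))^{T+1}$. The claim follows from \eqref{polyerr} and $T(T+1)\le2^{T+1}$.
\end{proof}

\section{Proof of Theorem \ref{upper}}\label{appC}
\begin{proof}
Line 1 of Algorithm~\ref{SUA} changes the $c$-contraction in \eqref{NE} by at most $\epsilon_0$. It therefore moves the equilibrium by at most $\epsilon_0/(1-c)=\epsilon/4$ in the maximum norm. Below, $\Psi$ and $\mathbf u^*$ refer to the modified game.

Each $f_i$ belongs to $\mathcal F$, whatever the readings are. A microgrid with $R_i=0$ has $f_i=0$ and $k_i=0$, and all others have $R_i\ge\epsilon_0$. Thus every injection is feasible.

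Initially, $\|\mathbf u-\mathbf u^*\|_\infty\le1$. Condition on the history before a phase that starts with $\|\mathbf u-\mathbf u^*\|_\infty\le\delta$. We show that, with high probability, the phase ends with $\|\mathbf u-\mathbf u^*\|_\infty\le\beta\delta$.

\emph{Step 1: The residual.} Put
\[
\mathbf r:=\frac{\bE\Psi(\mathbf u)-\mathbf u}\delta,\qquad
\mathbf w^*:=\frac{\bE(\Psi(\mathbf u^*)-\Psi(\mathbf u))}\delta .
\]
Then $\mathbf u^*=\mathbf u+\delta(\mathbf r+\mathbf w^*)$, and both $\mathbf w^*$ and $\mathbf r+\mathbf w^*$ lie in $[-1,1]^n$. We have $\tilde r_i-r_i=\sigma\xi_i/\delta$, and $\delta\ge\epsilon/4$ in every phase. By Markov's inequality, $\|\tilde{\mathbf r}-\mathbf r\|_\infty\le\nu$ except with probability at most
\[
\pi_1:=4n\sigma/(\nu\epsilon).
\]
In that case, $f_j(w_j^*)$ is within $\nu$ of $(\Psi_j(u_j^*)-\Psi_j(u_j))/\delta$ for every $j$. Hence
\begin{equation}\label{e1}
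\|\bE f(\mathbf w^*)-\mathbf w^*\|_\infty\le\nu .
\end{equation}

\emph{Step 2: The sample.} Suppose that $n>m$. The sample is independent of $f$ and $\mathbf w^*$. Given these, each entry of $\tilde\bE f(\mathbf w^*)$ is an average of $m$ independent variables of the form $nE_{ij}f_j(w_j^*)\in[-1,1]$, with $j$ uniform. Its mean is the corresponding entry of $\bE f(\mathbf w^*)$. By Hoeffding's inequality,
\begin{equation}\label{e2}
\|(\tilde\bE-\bE)f(\mathbf w^*)\|_\infty\le\nu
\end{equation}
except with probability at most $\pi_2:=2ne^{-m\nu^2/2}\le\epsilon^3/96$. If $n\le m$, then \eqref{e2} is trivial.

\emph{Step 3: Decoding.} Let $d$ be the least integer with $\bar c^{\,d}\le\nu$, and let $\vartheta:=\nu n^{-d}$. Fix a microgrid $i$, and let $\hat\xi_i$ be its noise in the second round. Its estimate $\hat k$ fits the reading at least as well as the true vector $k$ does. Therefore
\begin{equation}\label{fit}
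\Big|\frac{\epsilon_0}M\sum_{j\in J}H_{ij}\alpha_j(\hat k_j-k_j)\Big|\le2\sigma|\hat\xi_i| .
\end{equation}
Condition on $J$ and $k$, which are independent of the amplitudes and of $\hat\xi_i$. Consider a fixed candidate for $\hat k$ that differs from $k$ at some $j$ with $H_{ij}\ge\vartheta$. Given the other amplitudes and $\hat\xi_i$, inequality \eqref{fit} confines $\alpha_j$ to an interval of length at most $4\sigma|\hat\xi_i|M/(\epsilon_0\vartheta)$. Now use $\mathbb E|\hat\xi_i|\le1$, and sum over at most $M^m$ candidates and over $i$. Except with probability at most
\[
\pi_3:=4nM^{m+1}\sigma/(\epsilon_0\vartheta),
\]
every microgrid $i$ has $\hat k_j=k_j$ for all $j\in J$ with $H_{ij}\ge\vartheta$.

\emph{Step 4: The correction.} Assume that none of the three exceptions occurs, and fix $i$. Let $\mathbf w$ be the solution that microgrid $i$ computes. Put $\hat f_j:=F_{\hat k_j}$ for $j\in J$, and $\hat f_j:=f_j$ otherwise. Let $\chi_j=1$ if $H_{ij}<\vartheta$, and $\chi_j=0$ otherwise. Then $|\hat f_j-f_j|\le\nu+2\chi_j$, and
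\begin{align*}
\mathbf w-\mathbf w^*={}&\tilde\bE\big(\hat f(\mathbf w)-\hat f(\mathbf w^*)\big)
+\tilde\bE\big(\hat f(\mathbf w^*)-f(\mathbf w^*)\big)\\
&+(\tilde\bE-\bE)f(\mathbf w^*)+\big(\bE f(\mathbf w^*)-\mathbf w^*\big).
\end{align*}
By \eqref{rows}, \eqref{e1} and \eqref{e2}, we have entrywise
\[
|\mathbf w-\mathbf w^*|\le\tilde\bE|\mathbf w-\mathbf w^*|+3\nu\mathbf 1+2\tilde\bE\boldsymbol\chi .
\]
Since $\tilde\bE$ is nonnegative, we may iterate this inequality to get
\begin{equation}\label{neumann}
|w_i-w_i^*|\le\frac{3\nu}{1-\bar c}+2\sum_{p\ge1}(\tilde\bE^p\boldsymbol\chi)_i .
\end{equation}
The $p$th term of the sum is
\[
\sum_{j_1,\dots,j_p}E_{ij_1}E_{j_1j_2}\cdots E_{j_{p-1}j_p}\;\omega_{j_1}\cdots\omega_{j_p}\,\chi_{j_p}.
\]
By Lemma~\ref{path}, the product of entries of $\bE$ is at most $H_{ij_p}$, which is below $\vartheta$ when $\chi_{j_p}=1$. The weights sum to $n$, so the $p$th term is at most $\vartheta n^p$. By \eqref{rows}, it is also at most $\bar c^{\,p}$.

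Use the first bound for $p\le d$ and the second for $p>d$. The sum in \eqref{neumann} is then at most $2\nu+\nu/(1-\bar c)$. Hence the updated $u_i$ satisfies
\[
\frac{|u_i-u_i^*|}\delta\le|\tilde r_i-r_i|+|w_i-w_i^*|
\le5\nu+\frac{10\nu}{1-c}\le\beta .
\]

\emph{Step 5: All phases.} With constants that depend only on $c$, we have $\log M=O(1/\beta)$, $m=O(\beta^{-2}\log(n/\epsilon))$ and $d=O(\log(1/\beta))$. For large enough $C_c$, the assumption on $b$ therefore gives $\pi_1,\pi_3\le\epsilon^3/96$. There are $L\le4/\epsilon$ phases, so all of them succeed except with probability at most $\epsilon^2/8$.

When they do, the final $\mathbf u$ is within $\beta^L\le\epsilon/4$ of $\mathbf u^*$. The output is then within $\epsilon/2$ of the original equilibrium in the maximum norm. Otherwise, it is within $2$. Thus $\err^2\le\epsilon^2/4+\epsilon^2/2<\epsilon^2$.
\end{proof}

\end{document}
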